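# Logarithmic degree separates asynchronous from critical dynamics in ceaseless networks of excitable nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibition can make the activity of an excitable network self-sustaining, and the resulting state has been described both as critical and as asynchronous. We show that these are two phases, separated by a sharp threshold in the mean degree. We treat the model of Larremore *et al.* on a fixed directed random network with $N$ nodes, bounded weights, and mean degree $k\to\infty$, where $k/\log N\to c<\infty$. The network starts from macroscopic activity and is tuned to the critical point, to within $O(1/N)$ in its largest eigenvalue when $c>0$. We prove that the branching function gives the drift of the activity even where that drift is exponentially small in $k$. This yields an explicit threshold $c_*$. For $c\le c_*$ the activity is pinned at one level. For $0<c<c_*$ its fluctuations are Gaussian, with relaxation time $N^{c/c_*+o(1)}$ and mean pair covariance $N^{-1+c/c_*+o(1)}$. For $c>c_*$ it converges to a Wright–Fisher diffusion reflected at two interior barriers, whose small avalanches are scale free. In both phases activity lasts at least $\exp(N^{1-o(1)})$ steps.

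---

Networks of excitable nodes are a standard model of neural tissue, for which there are two competing pictures. In one, the network sits at a critical point and produces scale-free avalanches [1,2]. In the other, inhibition holds the activity steady and leaves the nodes nearly uncorrelated [3,4]. Larremore, Shew, Ott, Sorrentino, and Restrepo [5] found that a network with inhibitory nodes, tuned to largest eigenvalue one, can display avalanches within effectively ceaseless activity. They left open how this state relates to balanced, decorrelated networks. Buendía *et al.* [6] (see also [7]) traced the persistence to a noise-induced drift, which they named Jensen's force. At fixed degree they found an asynchronous state, and they left the transition at eigenvalue one for future work. Both analyses rest on annealed approximations, tested by simulation. In this Letter we analyze the fixed network rigorously and show that the two pictures hold on opposite sides of the threshold $k=c_*\log N$.

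The closest rigorous results concern persistence in threshold contact processes [8], Wright–Fisher limits of voter models [9], perturbations of voter models [10], and long-time stability of subcritical Hawkes processes on random graphs [11]. They use monotonicity, duality, or contraction. Here inhibition destroys monotonicity, the collective mode is marginal, and the outcome is decided by a polynomially small fraction of the nodes.

The model is that of Ref. [5]. Fix $0<\alpha<1/2$ and put $\nu=1/(1-2\alpha)$. Of the $N$ nodes, $\lfloor\alpha N\rfloor$ are inhibitory ($\epsilon_j=-1$) and the rest are excitatory ($\epsilon_j=1$). Let

$$A_{ij}=\frac gk\,\epsilon_jw_{ij}B_{ij}.\tag{1}$$

The $B_{ij}$ are independent Bernoulli variables of mean $k/N$, with loops allowed for convenience. The weights $w_{ij}$ are i.i.d. in $(0,K]$, have mean $\nu$, and are independent of $B$. Given $s(t)\in\{0,1\}^N$, each node independently has $s_i(t+1)=1$ with probability $\sigma((As(t))_i)$, where $\sigma(h)=\min(1,\max(0,h))$. The activity is $S(t)=N^{-1}\sum_is_i(t)$, and the mean input is $m(s)=\nu N^{-1}\sum_j\epsilon_js_j$.

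Throughout we make three assumptions.

- **Degree.** $k\to\infty$, possibly very slowly, and $k/\log N\to c\in[0,\infty)$.
- **Tuning.** If $c>0$, the gain $g$ makes the eigenvalue of $A$ of largest modulus equal to $\lambda=1+\mu/N$, for a fixed real $\mu$. If $c=0$, we take $g=1$, as prescribed in Ref. [5], and put $\mu=0$.
- **Initial state.** $m(s(0))\to x_0\in(0,1)$. The state is otherwise arbitrary and may depend on the network.

All results are quenched: there are sets of networks, of probability tending to one, such that the conclusions hold along every sequence of networks from these sets.

To state them, let $W$ equal $w$ with probability $1-\alpha$ and $-w$ otherwise, so that $\mathbb EW=1$. Let $kH_x$ be a sum of a Poisson($kx$) number of independent copies of $W$. The *branching function* of Ref. [5] is $\Lambda(x)=x^{-1}\mathbb E\,\sigma(H_x)$, and it predicts the drift

$$U(x)=(\Lambda(x)-1)x=\Gamma_-(x)-\Gamma_+(x),\qquad \Gamma_-=\mathbb E(-H_x)_+,\quad\Gamma_+=\mathbb E(H_x-1)_+ .\tag{2}$$

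Put $\Gamma=\Gamma_-+\Gamma_+$ and $\varphi(\theta)=\mathbb Ee^{\theta W}-1$. The two terms decay exponentially in $k$, at rates

$$I_-(x)=-x\min_\theta\varphi(\theta),\qquad I_+(x)=\max_\theta\,[\theta-x\varphi(\theta)].\tag{3}$$

On $(0,1)$, $I_-$ increases from zero and $I_+$ decreases to zero, so they cross at a single point $x_*$. Define

$$I=\min(I_-,I_+),\qquad I_*=I(x_*),\qquad c_*=1/I_*,\qquad J(\tau)=\{x:I(x)\ge\min(\tau,I_*)\}.$$

Thus $J(\tau)$ is an interval that shrinks to $\{x_*\}$ as $\tau$ increases to $I_*$. For $\alpha=0.2$ and weights uniform on $[0,2\nu]$, as in Ref. [5], $x_*\approx0.47$ and $c_*\approx14$.

Our main result is the following.

**Theorem 1.** *Fix $\varepsilon>0$ and let $N\ll t_N\le\exp(N^{1-\varepsilon})$. With probability tending to one, activity has not ceased by time $t_N$. Moreover:*

*(a) If $c\le c_*$, then $S(t_N)\to x_*$ in probability.*

*(b) If $c>c_*$, then $(S(t_N+\lfloor Nu\rfloor))_{u\ge0}$ converges in law to the stationary diffusion*

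$$dY=\mu Y\,du+\nu\sqrt{Y(1-Y)}\,d\mathcal B,\tag{4}$$

*reflected at the endpoints of $J(1/c)$, where $\mathcal B$ is a Brownian motion. Its density on that interval is proportional to $x^{-1}(1-x)^{-1-2\mu/\nu^2}$.*

The diffusion coefficient in Eq. (4) exceeds the one used in Ref. [5] by the factor $\nu^2$. Above the threshold, the covariance of two nodes, averaged over pairs, has a positive limit. Below it, this covariance decays with a continuously varying exponent.

**Theorem 2.** *Let $0<c<c_*$. Let $x_k\to x_*$ be the root of $\Lambda=1$ near $x_*$, and put $r=-U'(x_k)$. Then $r=N^{-c/c_*+o(1)}$, and*

$$\sqrt{Nr}\,\big(S(N+\lfloor u/r\rfloor)-x_k\big),\qquad u\ge0,$$

*converges in law to the stationary Ornstein–Uhlenbeck process $d\xi=-\xi\,du+\nu\sqrt{x_*(1-x_*)}\,d\mathcal B$. The average of $\operatorname{Cov}(s_i(N),s_j(N))$ over pairs $i\ne j$ is $N^{-1+c/c_*+o(1)}$.*

In both phases the initial relaxation is logarithmically slow.

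**Theorem 3.** *If $\tau>0$ and $c\tau<1$, then $S(\lfloor e^{k\tau}\rfloor)$ converges in probability to the point of $J(\tau)$ nearest to $x_0$.*

These theorems follow from the fact that the branching function describes the fixed network, in every state with mean input away from 0 and 1.

**Proposition.** *There is a function $X$ of the network state with the following property. For each compact $\mathcal I\subset(0,1)$ there is $\zeta>0$ such that, uniformly over states $s$ with $m(s)\in\mathcal I$, we have $X=X(s)=m(s)+o(1)$ and*

$$\mathbb E[X(s(t+1))\mid s(t)=s]-X=U(X)+\frac{\mu X}{N}+O\Big(e^{-\zeta k}\sqrt{\Gamma(X)/N}+e^{-\omega(k)}\Big),\tag{5}$$

*where $\omega(k)/k\to\infty$.*

The mechanism is then simple. Noise needs about $N$ steps to move the activity macroscopically, while the drift needs $e^{kI(x)}=N^{cI(x)+o(1)}$ steps. Where $cI(x)<1$ the drift acts as a wall, and where $cI(x)>1$ it is invisible. A free region exists exactly when $c>c_*$. The difficulty lies in Eq. (5). Excitatory and inhibitory nodes contribute to the true drift with opposite signs, so estimates of exponential order alone do not even determine its direction.

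We next consider avalanches, defined as in Ref. [5]. An avalanche is an excursion of $S(t)$ above a threshold $S^*$, and its size is the sum of $S(t)$ over the excursion.

**Corollary.** *Let $c>c_*$, let $S^*$ be interior to $J(1/c)$, and take $x_0=S^*$. Among avalanches completed by time $N$, count those of duration greater than $uN$ and those of size greater than $uN$. For all but countably many $u>0$, these counts converge in law to the corresponding counts for the reflected diffusion (4), started at $S^*$ and run for unit time. As $u\to0$, the limiting counts are almost surely asymptotic to $\ell u^{-1/2}$ and $\ell(u/S^*)^{-1/2}$, with a random $\ell>0$.*

On this scale, sizes and durations both have density exponent $3/2$. It is the exponent of random-walk returns, as earlier studies of thresholded signals anticipated [12].

In conclusion, at critical tuning the degree decides whether ceaseless activity is asynchronous or fluctuates macroscopically. The results are asymptotic, and we do not estimate finite-size corrections to $c_*$. We also do not treat $k\gg\log N$, or the size of the fluctuations exactly at $c=c_*$.

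---

## Supplementary Material

The proofs adapt four standard devices: leave-one-out (cavity) comparison, invariant cones, Lindeberg replacement, and a corrector for the slow variable.

### Notes on conventions and on the network

Write $\langle x,y\rangle=N^{-1}\sum x_iy_i$, $\|x\|^2=\langle x,x\rangle$, and $\|x\|_1=N^{-1}\sum|x_i|$. The usual Euclidean norm is $|x|_2$, and $\|\cdot\|$ also denotes the operator norm. Put $a=\nu\epsilon$, so that $m(q)=\langle a,q\rangle$ and $m(\mathbf 1)=1+O(1/N)$. Let $\Pi q=m(q)\mathbf 1$.

Fix a compact interval $\mathcal I\subset(0,1)$ with $x_*$ in its interior. Estimates are uniform over levels in $\mathcal I$, and we enlarge $\mathcal I$ when needed. A diagonal argument then covers all such intervals at once. Constants $C$ may change from line to line, and "w.h.p." refers to the network.

A quantity is *tame* if it is bounded by a deterministic $e^{o(k)}$. It is *negligible* if it is bounded by a deterministic sequence that is $O(e^{-Ck})$ for every $C$. We write $O^*(z)$ for a tame multiple of $z$ plus a negligible term. Tame quantities are at most $N^{o(1)}$. Set

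$$D=(\log k)^{1/3},\qquad L=\lceil k/D\rceil,\qquad\eta=D/\sqrt k .$$

Then $(CD)^L$ is tame, $(C\eta)^L$ is negligible, and $e^{CD^2}=k^{o(1)}$.

We *trim* the network in two steps. First empty every row with more than $Dk$ edges. Then empty every column that still has more than $Dk$ edges. Call the results $\bar A$ and $\bar B$, and call a row *intact* if trimming leaves it unchanged. Put

$$P=2K\bar B/k,\qquad T=\sum_{n=1}^LP^n .$$

For $g\le2$ we have $|\bar A_{ij}|\le P_{ij}$. Row and column sums of $P$ are at most $2KD$, so those of $T$ are tame.

**Lemma 1.** *Take $g=1$.*

*(a) A given row fails to be intact with negligible probability.*

*(b) On an event $\mathcal S$ whose complement has negligible probability, $\|\bar A-\Pi\|\le C\eta$, $\|P-2K\mathbf 1\langle\mathbf 1,\cdot\rangle\|\le C\eta$, and*

$$\pi_n:=\max_i\big|(P^n)_{i\cdot}\big|_2\le(C\eta)^n+(CD)^nN^{-1/2}\qquad(n\ge1).\tag{S1}$$

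*(c) Consider walks of length $\ell$ in the trimmed graph, crossing edges in either direction, whose edges contain a cycle. Loops and antiparallel pairs count as cycles. The expected number of such walks is at most $C\ell^2(2Dk)^\ell/D$.*

*Proof.* Part (a) follows from the Chernoff bound.

For (b) we use Theorem 2.1 of Ref. [13]. It concerns a graph on $n$ vertices with independent edges, $d=\max np_{ij}$, and any $R\ge1$. With probability at least $1-n^{-R}$, after any reduction of the edge weights at any $10n/d$ or fewer vertices, the adjacency matrix lies within $CR^{3/2}(\sqrt d+\sqrt{d'})$ of the original expectation in operator norm. Here $d'$ is the new maximal degree.

Apply this with $R=D^{1/3}$ to the bipartite graph of rows and columns whose edges are $B_{ij}1\{w_{ij}>z\}$. Outside negligible probability, at most $10N/k$ rows and columns are emptied, and the deviation is at most $CD\sqrt k$. The case $z=0$ gives the bound for $P$. For $\bar A$, integrate over $z\in[0,K]$. By Fubini's theorem and Markov's inequality, outside negligible probability the exceptional $z$ have measure at most $1/k$, and for them the deviation is at most $2Dk$. The column signs do not affect the norm.

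For (S1), write $P=P_0+Q$ with $P_0=2K\mathbf 1\langle\mathbf 1,\cdot\rangle$. Then $P^n=Q^n+\sum_{b<n}P^bP_0Q^{n-1-b}$, and the entries of $P^bP_0$ are at most $(CD)^{b+1}/N$.

For (c), let $t$ be the first step at which the walk closes a cycle. It uses a new edge $e$, which joins the current vertex to one of at most $t$ visited vertices. Deleting a surviving edge does not change which rows and columns are emptied. So the first $t-1$ steps survive in the trimming of the graph without $e$. That graph is independent of the presence of $e$, and it has the law of the original graph conditioned on an event of probability $1-k/N$. The expected number of walks with this $t$ is therefore at most $N(2Dk)^{t-1}\cdot(Ctk/N)\cdot(2Dk)^{\ell-t}$. Sum over $t$. ∎

We record the consequences. W.h.p. the fraction of rows that are not intact is negligible, so $A=\bar A$ if $c>0$. W.h.p. the number of walks in (c) is at most $(4Dk)^\ell$ for every $\ell$. On $\mathcal S$ we have $\max T_{ij}=o(1)$. By symmetry among nodes of the same type, $\mathbb ET_{ii}=O^*(1/N)$.

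### Derivation of the shape of the branching function

The optimizers in Eq. (3) are $\theta_-<0$, with $\varphi'(\theta_-)=0$, and $\theta_+(x)>0$, with $x\varphi'(\theta_+)=1$. In particular $I_+'=-\varphi(\theta_+)<0$.

**Lemma 2.** *Uniformly on $\mathcal I$, $\Gamma_\pm=e^{-kI_\pm+o(k)}$ and $\Gamma_\pm'=-k(I'_\pm+o(1))\Gamma_\pm$.*

*Proof.* The first statement holds pointwise by Cramér's theorem. The function $e^{kx}\Gamma_\pm(x)$ is a power series with nonnegative coefficients, so $k^{-1}\log(e^{kx}\Gamma_\pm(x))$ is convex in $\log x$. Convex functions that converge pointwise to a $C^1$ function converge locally uniformly, together with their derivatives. ∎

Hence $-U'$ is comparable to $k\Gamma$, and $\Gamma$ varies by a bounded factor over distances $1/k$. So $U$ has a unique zero $x_k\to x_*$ in $\mathcal I$, with $r=e^{-kI_*+o(k)}$. Also $U'(x)\sim-r$ when $|x-x_k|=o(1/k)$. Since $\Gamma_-$ decreases and $\Gamma_+$ increases, $\Gamma(x)\ge\Gamma(x_k)/2$. Integrating $U'$ gives

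$$(x-x_k)\,U(x)\le-C^{-1}\big(r+\Gamma(x)\big)(x-x_k)^2.\tag{S2}$$

Put $F(x)=x+U(x)$. Since $U$ is exponentially small, its iterates satisfy $F^t(y)=y+O(k^{-2})$ for $t\le L$.

### Derivation of the drift from uniform initial conditions

For $q\in[0,1]^N$, let $\mathbb E_q$ average over independent $s_j\sim\mathrm{Bernoulli}(q_j)$, and put $h_i=(\bar As)_i$. Given a level $y\in\mathcal I$, with $\theta_+=\theta_+(y)$, define

$$\Phi_i(q)=\mathbb E_q\sigma(h_i),\qquad\gamma(q)=\Phi(q)-\bar Aq,$$

$$\psi_i(q)=\mathbb E_q\big[e^{\theta_-kh_i}+e^{\theta_+k(h_i-1)}\big],\qquad\chi_i=\min(1,\psi_i).$$

The functions $\Phi_i,\gamma_i,\psi_i$ are affine in each coordinate, so their derivatives are differences of their values. We have $|\gamma_i|\le\min(\psi_i,2KD)$. Changing one coordinate changes $\psi_i$ by a bounded factor. It follows that

$$\begin{aligned}
|\partial_j\Phi_i|&\le P_{ij}, & |\partial_j\partial_l\Phi_i|&\le Ck^{-1}\bar B_{ij}\bar B_{il},\\
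|\partial_j\gamma_i|&\le C\bar B_{ij}\chi_i, & |\partial_j\partial_l\gamma_i|&\le C\bar B_{ij}\bar B_{il}\chi_i,\\
|\partial_j\psi_i|&\le C\bar B_{ij}\psi_i, & |\partial_j\partial_l\psi_i|&\le C\bar B_{ij}\bar B_{il}\psi_i,
\end{aligned}\tag{S3}$$

and the second derivatives vanish when $j=l$. In particular, with $d=\sum_j\bar B_{ij}|q_j-q'_j|$,

$$\chi_i(q')\le e^{Cd}\chi_i(q),\qquad|\gamma_i(q')-\gamma_i(q)|\le Cde^{Cd}\chi_i(q).\tag{S4}$$

Also $\gamma$ and $\chi$ are Lipschitz in $\|\cdot\|$ and $\|\cdot\|_1$, with constant $CDk$. Each $h_i$ has variance at most $CD/k$, so on $\mathcal S$,

$$N^{-1}\sum_i\mathbb E_q(h_i-m(q))^2\le C\eta^2\quad\text{for all }q.\tag{S5}$$

Finally, define

$$v=(\bar A^{\top})^La,\qquad f(q)=\langle v,\gamma(q)\rangle,\qquad q^y(t)=\Phi^t(y\mathbf 1),\qquad q^y=q^y(L).$$

The entries of $v$ are tame.

**Lemma 3.** *There is $\zeta>0$ such that, with $V(y)=e^{-k(I(y)+3\zeta)}$, the following hold w.h.p., uniformly in $y\in\mathcal I$ and $t\le L$.*

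*(a) $g=1+O^*(N^{-1/2})$, $\|v-a\|=O(\eta)$, and $\|\bar A^\top v-\lambda v\|$ is negligible.*

*(b) Both $m(q^y(t))$ and $\langle\mathbf 1,q^y(t)\rangle$ equal $F^t(y)+O^*(N^{-1/2})$. Also $\langle v,q^y\rangle=F^L(y)+O^*(N^{-1/2})$.*

*(c) $\|\chi(q^y)\|^2\le e^{o(k)}V(y)$.*

*(d) $f(q^y)=U(F^L(y))+O^*(\sqrt{V(y)/N})$.*

*Proof.* We prove (b)–(d) first for $g=1$, when the rows of $A$ are i.i.d., and restore the gain in Step 6.

*Step 1: concentration.* Changing one row of $A$ changes at most $C(Dk)^2$ entries of $\bar A$. This is because at most $2Dk$ columns change status, each with at most $Dk+1$ edges. Hence it changes $q^y(t)$, $\gamma(q^y)$, $\bar A^t\mathbf 1$ and $v$ by at most $e^{o(k)}/N$ in $\|\cdot\|_1$.

Consider the averages of $q^y(t)$ over the excitatory nodes and over the inhibitory nodes, together with $m(\bar A^t\mathbf 1)$ and $\langle v,q^y\rangle$. By McDiarmid's inequality, each is within $O^*(N^{-1/2})$ of its mean outside probability $e^{-k^3}$. They have tame Lipschitz constants in $y$. A grid of mesh $e^{-k^2}$ makes the bound uniform in $y$ and $t$, outside negligible probability.

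*Step 2: means.* A superscript $(i)$ marks an object computed after emptying row $i$ of $A$, before trimming. Such objects are independent of row $i$. If row $i$ is intact, this operation only empties row $i$ of $\bar A$. Iterating (S3), and expanding $v$ as a sum over walks, gives

$$\sum_l\bar B_{jl}\big|q^y_l(t)-q^{y,(i)}_l(t)\big|\le CkT_{ji},\qquad|v_l-v^{(i)}_l|\le e^{o(k)}T_{il}.\tag{S6}$$

The first bound also holds for $\bar A^t\mathbf 1$, with a tame factor.

For fixed $q$, let $\bar\Phi(q)$ and $\bar\gamma(q)$ be the expectations of $\Phi_i(q)$ and $\gamma_i(q)$ computed with an independent, untrimmed row. The numbers $n_E,n_I$ of active excitatory and inhibitory inputs are then independent sums of Bernoulli variables with parameters at most $k/N$. Let $x_E,x_I$ be the two averages of $q$. Coupling with Poisson variables gives

$$|\bar\Phi(q)-F(x)|\le C(|x_E-x|+|x_I-x|+k^2/N).$$

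By (S6) and Lemma 1,

$$\mathbb Eq^y_i(t+1)=\mathbb E\bar\Phi(q^{y,(i)}(t))+O^*(1/N).$$

With Step 1, the error $e_t=\max_i|\mathbb Eq_i^y(t)-F^t(y)|$ satisfies $e_{t+1}\le Ce_t+O^*(N^{-1/2})$. So $e_t=O^*(N^{-1/2})$ for $t\le L$.

In the same way, $\mathbb E\,m(\bar A^{t+1}\mathbf 1)=m(\mathbf 1)\,\mathbb E\,m(\bar A^t\mathbf 1)+O^*(1/N)$. Hence

$$m(\bar A^t\mathbf 1)=1+O^*(N^{-1/2})\qquad(t\le L),\tag{S7}$$

both in mean and outside negligible probability. For $t=L$, the left side is $\langle v,\mathbf 1\rangle$. Lastly,

$$\mathbb E[v_iq_i^y]=\mathbb E\big[v^{(i)}_i\bar\Phi(q^{y,(i)}(L-1))\big]+O^*(1/N)=F^L(y)\,\mathbb Ev_i+O^*(N^{-1/2}).$$

This proves (b), with a negligible failure probability.

*Step 3: no small set of nodes dominates.* By (S5) and Step 2, outside negligible probability, $\|q^{y,(i)}-y\mathbf 1\|_1=o(1)$. Fix such a vector $q$, and evaluate $\psi_i$ with an independent untrimmed row. Its two terms are

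$$\psi^\pm=e^{-\theta bk}\prod_j\big(1-q_j+q_je^{\theta\epsilon_jw_{ij}B_{ij}}\big),\qquad(\theta,b)=(\theta_-,0)\text{ or }(\theta_+,1).$$

For $1\le p\le2$, independence gives $\mathbb E(\psi^\pm)^p\le e^{k\phi(p)+o(k)}$, where

$$\phi(p)=-p\theta b+\mathbb E\,\Xi^p-1,\qquad\Xi=1-y+ye^{\theta W}.$$

We have $\phi(1)=-I_\pm(y)$. Strict convexity of $z\log z$ and the choice of $\theta$ give

$$\phi'(1)=-\theta b+\mathbb E\,\Xi\log\Xi<\theta\big(y\varphi'(\theta)-b\big)=0 .$$

By compactness there are $p\in(1,2]$ and $\zeta>0$ with $\phi(p)\le-I_\pm(y)-3\zeta$ on $\mathcal I$. We also require $3\zeta\le\min_{\mathcal I}I$, so that $\Gamma(y)\le e^{o(k)}\sqrt{V(y)}$.

On $\mathcal S$ we have $kT_{ii}=o(k)$. So for intact $i$, (S4) and (S6) let us replace $q^y$ by $q^{y,(i)}$ in $\chi_i$ at the cost of a tame factor. Since $\chi_i^2\le\psi_i^p$, we obtain $\mathbb E\chi_i(q^y)^2\le e^{o(k)}V(y)$.

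Both $\log\chi_i(q^y)$ and $\log V(y)$ have tame Lipschitz constants in $y$. Summing over a grid with a tame number of points gives

$$\mathbb E(\chi^*_i)^2\le e^{o(k)},\qquad\chi_i^*=\sup_y\chi_i(q^y)/\sqrt{V(y)}.\tag{S8}$$

Markov's inequality proves (c).

*Step 4: the mean of $f(q^y)$.* On $\mathcal S$, for intact $i$, replacing $v_i$ and $q^y$ by $v_i^{(i)}$ and $q^{y,(i)}$ changes $v_i\gamma_i(q^y)$ by at most $e^{o(k)}T_{ii}\chi_i(q^y)$. By Cauchy–Schwarz,

$$\mathbb E[v_i\gamma_i(q^y)]=\mathbb E\big[v_i^{(i)}\bar\gamma(q^{y,(i)})\big]+O^*(\sqrt{V(y)/N}).$$

Put $x=F^L(y)$. Outside negligible probability, both averages of $q^{y,(i)}$ are $x+O^*(N^{-1/2})$.

For a sum of Bernoulli variables with parameters $p_j$, the probability of the value $n$ is $\prod(1-p_j)$ times the $n$th elementary symmetric function of the numbers $p_j/(1-p_j)$. If $p_j\le k/N$, $\sum p_j$ is of order $k$, and $n\le k^2$, this is the Poisson probability with the same mean times $1+O(k^4/N)$. So the joint probabilities of $n_E,n_I\le k^2$ agree with those defining $H_x$ up to a factor $1+O^*(N^{-1/2})$. Larger values contribute negligibly. Hence

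$$\bar\gamma(q^{y,(i)})=U(x)+O^*(N^{-1/2}\Gamma(x)).$$

Together with (S7), this gives $\mathbb Ef(q^y)=U(x)+O^*(\sqrt{V(y)/N})$.

*Step 5: fluctuations of $f(q^y)$.* We use Nemirovski's inequality. For martingale differences $d_j\in\mathbb R^n$,

$$\mathbb E\Big|\sum_jd_j\Big|_\infty^2\le C\log(2n)\sum_j\mathbb E|d_j|_\infty^2 .$$

It follows by iterating the smoothness inequality for $\ell^p$ in Lemma 2.1 of Ref. [14], with $p$ of order $\log n$. Apply it to $Z_y=f(q^y)/\sqrt{V(y)}$ on a grid of mesh $e^{-k^2}$, revealing one row at a time. Since $Z_y^{(j)}$ does not depend on row $j$,

$$\mathbb E\max_y|Z_y-\mathbb EZ_y|^2\le Ck^2\sum_j\mathbb E\max_y|Z_y-Z^{(j)}_y|^2.$$

On $\mathcal S$, for intact $j$, (S4) and (S6) give

$$|Z_y-Z_y^{(j)}|\le e^{o(k)}N^{-1}\big(\chi^*+T\chi^*+T^\top\chi^*\big)_j .$$

The remaining event has negligible probability, and on it Step 1 bounds the difference by $e^{Ck}/N$. Since $\|T\|$ is tame, (S8) shows that the sum over $j$ is $O^*(1/N)$. Passing between grid points costs a negligible error. This proves (d).

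*Step 6: the gain.* On $\mathcal S$, the matrix $\bar A$ is within $C\eta$ of a rank-one projection of bounded norm. By standard perturbation theory it has a simple real eigenvalue $\rho=1+O(\eta)$, with spectral projection $\Pi'=\Pi+O(\eta)$, and $\|\bar A^t-\rho^t\Pi'\|\le(C\eta)^t$. Comparing (S7) at $t=L-1$ and $t=L$ gives $\rho=1+O^*(N^{-1/2})$.

If $c>0$, the required gain is $g=\lambda/\rho$. If $c=0$, then $\rho-1$ is negligible. In either case $g\rho-\lambda$ is negligible. With the true gain, $v$ differs negligibly from $(g\rho)^L\Pi'^\top a$, which proves (a).

The derivatives in $g$ of $q_i^y(t)$, $v_i$ and $\log\psi_i(q^y)$ are tame. At fixed $q$, the derivative of $\gamma_i$ is at most $CD\chi_i$. Restoring the gain therefore changes the quantities in (b) by $O^*(N^{-1/2})$, each $\chi_i$ by a factor $1+o(1)$, and $f(q^y)$ by $O^*(N^{-1/2}\|\chi(q^y)\|)$. These changes are within the stated errors. ∎

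From now on we fix a network satisfying the conclusions above, with its true gain.

### Derivation of the loss of memory

After $L$ steps, the map $\Phi$ remembers only one number about its initial condition.

**Lemma 4.** *For every $q\in[0,1]^N$ with $m(q)\in\mathcal I$, there is $y=m(q)+o(1)$ such that $\|\Phi^L(q)-q^y\|$ is negligible.*

*Proof.* Choose $\delta>0$ so that $\mathcal I$ lies in the interior of $[2\delta,1-2\delta]$. Consider the convex set of vectors $q'$ with $m(q')\in[2\delta,1-2\delta]$. On it, $|\partial_j\gamma_i|\le\beta_iP_{ij}$, where $\beta_i=\mathbb P_{q'}(|h_i-m(q')|>\delta)$. By (S5), $\|\beta\|^2\le\|\beta\|_1\le C\eta^2$. Lemma 1(b) then gives

$$\|\operatorname{diag}(\beta)P\|\le C\eta+2K\|\beta\|\le C\eta .$$

So the Jacobian of $\Phi$ is $\Pi+O(\eta)$ on this set.

Let $\Delta_n=\Phi^n(q)-q^y(n)$. While both orbits stay in the set,

$$|m(\Delta_n)|\le|m(\Delta_{n+1})|+C\eta\|\Delta_n\|,\qquad\|\Delta_{n+1}\|\le|m(\Delta_n)|+C\eta\|\Delta_n\|.$$

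If $|m(\Delta_{n+1})|\le\frac12\|\Delta_{n+1}\|$, these inequalities imply $\|\Delta_{n+1}\|\le4C\eta\|\Delta_n\|$ and $|m(\Delta_n)|\le\frac12\|\Delta_n\|$. By backward induction, $m(\Delta_t)=0$ implies $\|\Delta_t\|\le(4C\eta)^t$.

Now put $m_t=m(\Phi^t(q))$, and suppose that $m_0,\dots,m_t$ equal $m(q)+o(1)$. By Lemma 3(b), $m(q^y(n))=y+O(k^{-2})$ for all $n\le L$. The intermediate value theorem gives $y=m_t+O(k^{-2})$ with $m(\Delta_t)=0$. If $t<L$, it follows that

$$|m_{t+1}-m_t|\le(C\eta)^{t+1}+O(k^{-2}).$$

These bounds sum to $o(1)$ over $t<L$, which closes the induction. The choice of $y$ at $t=L$ proves the lemma. ∎

### Derivation of Eq. (5)

Write $\bar{\mathbb E}_s$ for expectation under the dynamics with matrix $\bar A$, started at $s$.

**Lemma 5.** *For every state $s$ and level $y\in\mathcal I$, with $q=\Phi^L(s)$:*

*(a) $\|\bar{\mathbb E}_ss(L)-q\|_1=O^*(1/N)$.*

*(b) $\bar{\mathbb E}_sf(s(L))=f(q)+O^*(N^{-1/2}\|\chi(q)\|)$.*

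*(c) The variance of $f(s(L))$ is $O^*(N^{-1}\|\chi(q)\|+N^{-2})$.*

*Proof.* Define

$$G^{(b)}_{jl}=\sum_{u\ne u'}\bar B_{ju}\bar B_{ju'}(P^b)_{ul}(P^b)_{u'l},\qquad\Omega^{(n)}=\sum_{b=1}^nP^{n-b}G^{(b)},$$

with $\Omega^{(0)}=0$. The chain rule and (S3) give, by induction,

$$|\partial_l\Phi^n_j|\le(P^n)_{jl},\qquad|\partial_l^2\Phi_j^{n+1}|\le Ck^{-1}\Omega^{(n)}_{jl}.$$

Consequently

$$|\partial_l^2(\gamma_i\circ\Phi^n)|\le C\Omega^{(n)}_{il}\,\chi_i\circ\Phi^n,\qquad|\partial_l^2(\psi_i\circ\Phi^n)|\le C\Omega^{(n)}_{il}\,\psi_i\circ\Phi^n.\tag{S9}$$

For $n\le L$, changing coordinate $l$ changes $\log\psi_i\circ\Phi^n$ by at most $C(\bar BP^n)_{il}$. This is at most $CD^2$, by (S1) when $n\ge1$. With a sufficiently large constant $C$, put

$$\omega_i=e^{CD^2}\sum_{n\le L}\sum_l\Omega^{(n)}_{il}.$$

We claim that $\sum_i\omega_i$ is tame and that $\max_i\omega_i=o(k)$. Let $z^{(b)}=G^{(b)}\mathbf 1$. The sum of its entries counts, with weight $(2K/k)^{2b}$, pairs of distinct directed walks of length $b+1$ with the same endpoints. Such a pair contains a cycle, so

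$$\sum_jz^{(b)}_j\le k^2(CD)^{2b+2}.$$

This proves the first claim. We also have $z_j^{(b)}\le Ck^2\pi_{b+1}^2$, and hence $|z^{(b)}|_2\le k^2(CD)^{b+1}\pi_{b+1}$. By Cauchy–Schwarz and (S1),

$$\omega_i\le k^{o(1)}\Big(\sum_{b=1}^Lk^2\pi_{b+1}^2+\sum_{n,b=1}^L\pi_n\,k^2(CD)^{b+1}\pi_{b+1}\Big)\le k^{1/2+o(1)} .$$

Now reveal the variables $s_l(t)$ one at a time, in order of increasing $t$ and then $l$. During round $t$, let $\hat s$ have coordinates $s_l(t)$ where these are revealed, and $\Phi_l(s(t-1))$ elsewhere. Put $\hat q=\Phi^{L-t}(\hat s)$. The end of one round and the start of the next give the same $\hat q$, so $\hat q$ runs from $q$ to $s(L)$.

Each stage replaces one coordinate of $\hat s$ by a random variable with that conditional mean. By Taylor's theorem and (S9), the increment of $\psi_i(\hat q)$ at stage $(t,l)$ has conditional mean at most $e^{CD^2}\Omega^{(L-t)}_{il}\psi_i(\hat q)$ in absolute value. Hence $\bar{\mathbb E}\psi_i(\hat q)\le e^{\omega_i}\psi_i(q)$ at every stage. By concavity of $\min(1,\cdot)$,

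$$\bar{\mathbb E}\chi_i(\hat q)\le e^{o(k)}\chi_i(q).\tag{S10}$$

The same expansion, applied to $\hat q_i$ and to $\gamma_i(\hat q)$, gives

$$|\bar{\mathbb E}s_i(L)-q_i|\le\omega_i,\qquad|\bar{\mathbb E}\gamma_i(s(L))-\gamma_i(q)|\le e^{o(k)}\omega_i\chi_i(q).$$

Summing gives (a). Cauchy–Schwarz gives (b), since $\|\omega\|=O^*(N^{-1/2})$.

For (c), the conditional means of the increments of $f(\hat q)$ have total absolute value $O^*(1/N)$. The increment at stage $(t,l)$ is at most $e^{o(k)}N^{-1}\sum_i(\bar BP^{L-t})_{il}\chi_i(\hat q)$. By Cauchy–Schwarz, its square is at most $e^{o(k)}N^{-2}\sum_i(\bar BP^{L-t})_{il}\chi_i(\hat q)$. Sum over stages, using (S10) and the orthogonality of martingale differences. ∎

*Proof of the Proposition.* Define

$$X(s)=\bar{\mathbb E}_s\langle v,s(L)\rangle .$$

Couple two copies of the dynamics by common uniform variables. Flipping $s_l$ then changes $\bar{\mathbb E}_ss_j(n)$ by at most $(P^n)_{jl}$. Hence

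$$\text{flipping one coordinate of }s\text{ changes }X(s)\text{ by at most }e^{o(k)}/N.\tag{S11}$$

The true and trimmed transitions differ only at rows that are not intact. By (S11), the expectations of $X$ after one step differ negligibly. By Lemma 3(a), the left side of Eq. (5) is therefore, up to a negligible error,

$$\bar{\mathbb E}_s\langle v,s(L+1)-s(L)\rangle=(\lambda-1)X(s)+\bar{\mathbb E}_sf(s(L)).$$

Choose $y$ by Lemma 4. Replacing $\Phi^L(s)$ by $q^y$ changes $f$ and $\|\chi\|$ negligibly. Lemmas 3 and 5 then give

$$X(s)=F^L(y)+O^*(N^{-1/2}),\qquad\bar{\mathbb E}_sS(L)=X(s)+O^*(N^{-1/2}),\tag{S12}$$

$$\bar{\mathbb E}_sf(s(L))=U(F^L(y))+O^*(\sqrt{V(y)/N}).$$

In particular $X(s)=y+o(1)=m(s)+o(1)$. Since $|U'|\le Ck\Gamma\le e^{o(k)}\sqrt V$, we may replace $F^L(y)$ by $X(s)$ in the last line. Finally, $V(y)=e^{-3\zeta k+o(k)}\Gamma(X)$, which gives Eq. (5). ∎

### Derivation of lifetime and relaxation

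Put $X_t=X(s(t))$, let $\mathcal F_t$ be the history up to time $t$, and let $\mathcal M_t$ be the martingale part of $X_t$. By (S11) and McDiarmid's inequality, its increments are conditionally sub-Gaussian with variance parameter $e^{o(k)}/N$. Since $2\sqrt{\Gamma/N}\le\Gamma+1/N$, Eq. (5) shows that the drift of $X_t$ is

$$(1+o(1))\Gamma_-(X_t)-(1+o(1))\Gamma_+(X_t)+\frac{\mu X_t+o(1)}N\tag{S13}$$

whenever $m(s(t))\in\mathcal I$.

Fix $\tau>0$ with $c\tau<1$, a number $0<\varepsilon'<1-c\tau$, and a small $\delta>0$. Choose $\mathcal I$ to contain $x_0$ and $J(\tau)$ well inside it. Up to time $\bar t=\exp(N^{\varepsilon'})$, the following two statements hold outside probability $o(N^{-C})$ for every $C$.

First, $S(t+1)$ and $m(s(t+1))$ both equal $\sigma(m(s(t)))+o(1)$ at every step. This follows from (S5), Lemma 1(a), and Hoeffding's inequality.

Second,

$$|\mathcal M_{t_2}-\mathcal M_{t_1}|\le\delta+e^{-k\tau}(t_2-t_1)\qquad\text{for all }t_1<t_2\le\bar t.$$

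Indeed, Azuma's inequality bounds the failure probability by $2\bar t^{\,2}\exp(-N^{1-c\tau-o(1)})$.

At points of $\mathcal I$ whose distance from $J(\tau)$ exceeds $\delta$, Lemma 2 shows that the drift (S13) points toward $J(\tau)$ and exceeds $ke^{-k\tau}$. During any stay in that region, $X_t$ therefore moves outward by at most $\delta$, and the stay lasts $O(e^{k\tau}/k)$ steps. All steps are $o(1)$, and $X_t=m(s(t))+o(1)$ until $m$ leaves $\mathcal I$. We obtain the following *confinement property*, uniformly in the initial state:

> Until time $\bar t$, $m(s(t))$ stays in $\mathcal I$ and $S(t+1)=X_t+o(1)$. From time $O(e^{k\tau}/k)$ until $\bar t$, $X_t$ stays within $3\delta$ of $J(\tau)$.

*Proof of Theorem 3.* If $\tau\ge I_*$, confinement suffices. Otherwise the drift is $o(e^{-k\tau})$ on compact subsets of the interior of $J(\tau)$. Also $\max_{t\le e^{k\tau}}|\mathcal M_t|\to0$ in probability, by Doob's inequality. So with probability tending to one, $X_t$ crosses no given subinterval of that interior before time $e^{k\tau}$. Together with confinement, this proves the theorem. ∎

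*Proof of survival and Theorem 1(a).* Taking $c\tau<\varepsilon$ shows that $m(s(t))$ remains in a fixed compact subset of $(0,1)$ until time $\exp(N^{1-\varepsilon})$. In particular, activity survives. If $c\le c_*$, restart at time $t_N-N$ and apply confinement with any $\tau<I_*$. As $\tau\uparrow I_*$, the interval $J(\tau)$ shrinks to $\{x_*\}$. ∎

### Derivation of the diffusion limits

Assume $c>0$, so that $A=\bar A$ and negligible quantities are smaller than every power of $N$. We first identify the noise. Uniformly for $L\le t\le CN$,

$$\mathbb E\,\big|N\operatorname{Var}(X_{t+1}\mid\mathcal F_t)-\nu^2X_t(1-X_t)\big|\to0.\tag{S14}$$

To prove this, put $M_t=\langle v,s(t)\rangle$. Up to negligible errors, $\mathbb E[M_{t+1}\mid\mathcal F_t]=\lambda M_t+f(s(t))$, and so

$$X_t=\lambda^LM_t+\sum_{n<L}\lambda^{L-1-n}\,\mathbb E[f(s(t+n))\mid\mathcal F_t].$$

The martingale increment of the $n$th summand, from $t$ to $t+1$, has second moment at most

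$$C\,\mathbb E\operatorname{Var}\big(f(s(t+1+n))\mid\mathcal F_{t+1+n-L}\big).$$

This is $o(1/(L^2N))$, by Lemmas 3(c), 4 and 5(c) and confinement. So the sum does not contribute to (S14). The conditional variance of $M_{t+1}$ is $N^{-2}\sum_iv_i^2p_i(1-p_i)$, where $p=\Phi(s(t))$. Now use $\|v-a\|=o(1)$, $a_i^2=\nu^2$, and $\|p-X_t\mathbf 1\|=o(1)$. This proves (S14). The first $L$ steps contribute only $O^*(1/N)$ to the total variance.

*Proof of Theorem 1(b).* Write $J(1/c)=[x_-,x_+]$. Apply confinement with $\tau\uparrow1/c$. From any state with $m\in\mathcal I$, the process comes within $o(1)$ of this interval in $o(N)$ steps, and it stays that close for any fixed multiple of $N$ steps. We may thus assume that $X_0$ converges to a point of $[x_-,x_+]$.

Decompose $X=Z+\mathcal R$, where

$$Z_t=X_0+\frac\mu N\sum_{n<t}X_n+\mathcal M_t .$$

For each fixed $\delta>0$, Lemma 2 and (S13) give

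$$\mathcal R_{t+1}-\mathcal R_t\le o(1/N)\ \text{ if }X_t\ge x_-+\delta,\qquad\mathcal R_{t+1}-\mathcal R_t\ge-o(1/N)\ \text{ if }X_t\le x_+-\delta.$$

Let $\hat X$ be the Skorokhod reflection of $Z$ in $[x_-,x_+]$. It is obtained by adding each increment of $Z$ and projecting back onto the interval. With probability tending to one, all increments up to time $CN$ are uniformly $o(1)$.

Suppose that $X_t-\hat X_t>3\delta$. Then $X_t>x_-+\delta$ and $\hat X_t<x_+-\delta$. So $\mathcal R$ increases by at most $o(1/N)$, and the projection does not lower $\hat X$. The difference therefore grows by at most $o(1/N)$ in that step. The opposite sign is symmetric. Hence $\max_{t\le CN}|X_t-\hat X_t|\to0$ in probability.

By (S14) and the sub-Gaussian bound, $Z_{\lfloor Nu\rfloor}$ is tight, with continuous limits. The martingale part of any limit has quadratic variation $\nu^2\int Y(1-Y)\,du$, where $Y$ is the corresponding limit of $X$. The reflection map is continuous in the uniform norm [15], so $Y$ solves Eq. (4) with reflection. The coefficients are Lipschitz on $[x_-,x_+]$, so the solution is unique [15]. This proves convergence from every such initial condition.

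The limit is a nondegenerate diffusion on a compact interval. It converges to its invariant law uniformly in the starting point, and that law is its normalized speed measure, which has the stated density. Start at time $t_N-\lfloor RN\rfloor$, let $N\to\infty$, and then let $R\to\infty$. ∎

*Proof of Theorem 2.* Put $z_t=X_t-x_k$. The error in Eq. (5) is controlled by

$$2|z_t|\,e^{-\zeta k}\sqrt{\Gamma/N}\le e^{-\zeta k}(\Gamma z_t^2+1/N).$$

Also $U(X_t)^2=o(|z_tU(X_t)|)$, because $U'=o(1)$. Equations (5), (S2) and (S14), with confinement, now give

$$\mathbb Ez_{t+1}^2\le(1-r/C)\,\mathbb Ez_t^2+C/N\qquad(L\le t\le2N).$$

Since $Nr=N^{1-c/c_*+o(1)}$, it follows that $\mathbb Ez_t^2\le C/(Nr)$ for $N/2\le t\le2N$.

While $\sqrt{Nr}\,|z_t|$ is bounded, we have $z_t=o(1/k)$ and $\Gamma(X_t)\le Cr$. The drift is then $-rz_t+o(\sqrt{r/N})$. After scaling space by $\sqrt{Nr}$ and time by $1/r$, the drift tends to $-\xi$. The variance rate tends to $\nu^2x_*(1-x_*)$ by (S14), and the jumps vanish. The martingale diffusion approximation theorem (Ref. [16], Chap. 7) gives the Ornstein–Uhlenbeck limit. Start at rescaled time $-R$, where the second moment is bounded uniformly in $R$, and let $R\to\infty$. This shows that the limit is stationary.

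To pass from $X$ to $S$, use (S12). The coupling behind (S11) shows that $S(t+L)$, given $\mathcal F_t$, is sub-Gaussian about its mean with variance parameter $e^{o(k)}/N$. Hence $|S(t+L)-X_t|\le N^{-1/2+o(1)}$, both in $L^2$ and, with probability tending to one, uniformly for $t\le2N$. This is $o((Nr)^{-1/2})$, and $L=o(1/r)$. So $S$ has the same limit.

The second moment bound and the nondegenerate limit show that $\operatorname{Var}S(N)$ has order $1/(Nr)$. The diagonal terms in $N^{-2}\sum_{i,j}\operatorname{Cov}(s_i,s_j)$ contribute at most $1/(4N)$, which gives the last assertion. ∎

### Notes on thresholded avalanches

*Proof of the Corollary.* The proof of Theorem 1(b) shows that $S(1+\lfloor Nu\rfloor)$ converges in law, locally uniformly, to the reflected diffusion $Y$ started at $S^*$. Almost surely, $Y$ has no local extremum at level $S^*$, and $Y(1)\ne S^*$. For all but countably many $u$, almost surely no excursion has duration or integral exactly $u$. At such paths both counts are continuous in the uniform norm, so they converge in law.

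Applying the scale function to $Y$ gives a time change of a reflected Brownian motion, with a clock rate that is a continuous positive function of $Y$. On short excursions, $Y$ is uniformly close to $S^*$. Their durations are therefore asymptotically a fixed multiple of the Brownian durations, and their integrals are $(1+o(1))S^*$ times their durations.

By Lévy's theorem (Ref. [17], Chap. XII), the number of positive Brownian excursions longer than $u$ is almost surely asymptotic to a constant times $u^{-1/2}$ times the local time. That local time is positive because $Y(0)=S^*$. Both asymptotic formulas follow. ∎
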